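# Collusion-Proof Auction Design using Arbitrarily Weak Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cartel can manipulate an auction that learns its price from the bids. Kudva, Dowling, and Aswani showed how to prevent this with a perfect classifier of colluders. We show that any classifier better than chance suffices, provided that its errors are independent, its labels are hidden from the bidders, and its false-negative rate is known. Our Masked-Posted Price (M-PoP) mechanism uses each label as a one-time pad, so the distribution of its uniform price is exactly independent of the colluders' bids. Truthful bidding is then a dominant strategy for every cartel, of any size. Without knowing the valuation distribution, M-PoP approaches Myerson's optimal revenue for regular distributions. A second version approaches the welfare, revenue, and non-colluder welfare of collusion-free VCG for all distributions. When supply is proportional to the number of bidders and at least half of them collude, the loss is $\tilde O(1/(\mathrm{MCC}\sqrt n))$. Here $n$ is the number of non-colluders and MCC is the classifier's Matthews correlation coefficient. We prove that this rate is optimal up to logarithmic factors, and that the loss does not vanish if a classifier with false negatives has public labels. We also extend the method to combinatorial auctions.

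## 1 Introduction

An auctioneer who does not know the demand for an item must learn a price from the bids. A cartel whose members make side payments can profit from any influence it has on that price. This conflict is fundamental: efficient mechanisms cannot be truthful for coalitions (Green and Laffont, 1979), and the only auctions that are truthful for all coalitions post prices that ignore the bids (Goldberg and Hartline, 2005).

Kudva et al. (2025) proposed resolving the conflict with a classifier that predicts who is colluding. Their C-PoP mechanism computes one price from the bids of the predicted non-colluders, and it is truthful for the cartel when every prediction is correct. A misclassified colluder, however, can move the price. The question left open is whether a classifier that makes mistakes can support an auction that is both truthful for cartels and close to optimal. We show that it can, even if nearly all bidders collude and the classifier is barely better than a coin. We also determine how the unavoidable loss depends on the quality of the classifier.

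### 1.1 Mechanism Design with Side Information

The closest work is Kudva et al. (2025), whose auction setting, collusion model, and performance metrics we adopt. Their bounds under misclassification assume a known valuation distribution and a specified manipulation strategy, and the benchmark is C-PoP itself on a smaller market. We need neither assumption, and our benchmarks are the optimal auctions without collusion. In return, we assume independent errors with a known false-negative rate, and we hide the labels, which their analysis lets the colluders see.

Two other results are related in spirit. Crémer and McLean (1988) showed that arbitrarily weak correlation can restore the first-best outcome, using a known prior and large side bets. Fotakis et al. (2015) used exact verification of selected reports to make the outcome distribution independent of false reports. Our auctioneer has no prior, verifies no bid, and charges only winners.

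### 1.2 Collusion-Proof Mechanisms

Earlier work avoids the impossibility results in three ways. Consensus estimates (Goldberg and Hartline, 2005) and differential privacy (McSherry and Talwar, 2007) give approximate truthfulness for small coalitions. Richer strategy spaces give efficiency against arbitrary cartels (Chen and Micali, 2012; Deckelbaum and Micali, 2017), but these results do not aim to restore the collusion-free revenue. Finally, a seller who knows the prior can exploit asymmetric information inside a cartel (Pavlov, 2008; Che and Kim, 2009) or post a suitable price (Aggarwal et al., 2021). To our knowledge, M-PoP is the first auction that uses only noisy information about collusion, is exactly truthful for arbitrarily large cartels, and approaches optimal revenue without a prior.

### 1.3 Label Noise and Local Privacy

Reweighting by known error rates is a standard way to remove label noise from an average (Natarajan et al., 2013). It does not give truthfulness, because a price is a nonlinear function of such averages. We instead remove the colluders' influence from the entire distribution of the data, and what remains is a randomized response (Warner, 1965) of the non-colluders. This lets us borrow from local differential privacy. Our demand estimator adapts the binary-tree counter (Dwork et al., 2010; Chan et al., 2011) in the local form of Erlingsson et al. (2019). Our lower bounds use a contraction argument similar to that of Duchi et al. (2018).

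### 1.4 Contributions and Outline

Section 2 describes the model and summarizes a classifier by an effective sample size $n_{\rm eff}$.

Section 3 proves lower bounds of order $n_{\rm eff}^{-1/2}$ on the loss. They hold even for mechanisms that charge different prices to different bidders. It also shows that the loss does not vanish when the classifier is uninformative, or when it has false negatives and public labels.

Section 4 contains the main results. M-PoP is exactly collusion-proof (Theorem 4.4), and it matches the lower bounds up to logarithmic factors (Theorems 4.6 and 4.7). Like C-PoP, it charges one price and disqualifies no bidder. A variant handles heterogeneous items (Theorem 4.9), which Kudva et al. (2025) left to future work. All proofs are in the Supplementary Materials.

## 2 Auction, Bidder, and Classifier Model

There are $r$ identical items and $m\ge r$ unit-demand bidders, indexed $1,\dots,m$. Let $\rho=r/m$. Valuations $v_i$ and bids $b_i$ lie in a known grid $0\le\pi_0<\dots<\pi_{L-1}$. Our bounds depend on $L$ only logarithmically. Bidder $i$ receives $x_i\in\{0,1\}$ items, pays $p_i$, and has utility $v_ix_i-p_i$. The bidders are divided into $n\ge1$ non-colluders $\mathsf N$ and $c$ colluders $\mathsf C$.

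**Definition 2.1 (Cartels).** The set $\mathsf C$ is partitioned into cartels. Members of a cartel can exchange money and items, and they may know all other bids. A cartel that wins $j$ items has utility equal to the sum of its $j$ highest valuations minus its payments.

Revenue $\mathtt{Rev}$ is the sum of the payments. Welfare $\mathtt{Wel}$ is the total valuation of the final holders of items, and $\mathtt{NWel}$ is the part of this total due to $\mathsf N$.

**Assumption 2.1 (Classifier).** The auctioneer privately observes labels $z_i\in\{0,1\}$, where $z_i=1$ means that $i$ is predicted to be a non-colluder. The labels are independent of each other and of the valuations, with
$$\mathbb P(z_i=1)=\phi\ \text{ for } i\in\mathsf C,\qquad \mathbb P(z_i=1)=\psi\ \text{ for } i\in\mathsf N .$$
The advantage $\varepsilon=\psi-\phi$ is positive. The auctioneer knows the false-negative rate $\phi$, but need not know $\psi$, $n$, or the cartels.

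**Definition 2.2 (Collusion-Proofness).** A mechanism is collusion-proof if, whatever the other participants bid:

1. For every realization of the labels and of the mechanism's coins, a bidder acting alone maximizes her utility by bidding $v_i$, and this utility is nonnegative.
2. Every cartel maximizes its expected utility, over the labels and coins, by bidding truthfully.

A cartel bids truthfully if it submits exactly its members' valuations. For $r=m$, each member submits her own. For $r<m$, the $j$-th highest valuation is submitted by the member with the $j$-th smallest index.

Since members exchange items, this ordering matters in our mechanism only when it has to ration. The incentive results make no assumption on valuations. The performance results use the following one.

**Assumption 2.2.** Valuations are independent and identically distributed (i.i.d.) with a distribution $F$ that the auctioneer does not know.

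**Definition 2.3 (Regularity).** Let $q(\pi)=\mathbb P(v_i\ge\pi)$. Let $R$ be the piecewise-linear curve through $(0,0)$ and the points $(q(\pi),\pi q(\pi))$ for $\pi$ in the support of $F$. We call $F$ regular if its support consists of consecutive grid points and $R$ is concave.

Let $\mathtt{Rev}_{\rm OPT}$ be the expected revenue of the optimal auction (Myerson, 1981) when $F$ is known and none of the $m$ bidders collude.

**Definition 2.4 (Effective Sample Size).** Let
$$\sigma^2=(1-\phi)(m\phi+n\varepsilon),\qquad n_{\rm eff}=(n\varepsilon)^2/\sigma^2 .$$

Since $\varepsilon\le1-\phi$ and $n\le m$, we have $n\varepsilon\le\sigma^2\le m$. Hence
$$(n\varepsilon)^2/m\ \le\ n_{\rm eff}\ \le\ n\varepsilon\ \le\ \min\{n,\sigma^2\}.\tag{1}$$
Thus $n_{\rm eff}$ is large as soon as $n\varepsilon\gg\sqrt m$.

Let MCC be the correlation between a uniformly random bidder's label and her membership in $\mathsf N$. Direct substitution gives
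$$n_{\rm eff}=n\cdot\mathrm{MCC}^2/\,\mathbb P(i\in\mathsf C\mid z_i=0).$$
When $c\ge m/2$, the denominator lies in $[1/2,1]$.

## 3 Unavoidable Losses from Collusion

This section bounds what any auction can achieve with a given classifier. Call a randomized mechanism *admissible* if, for every label vector, it is truthful and individually rational for a bidder acting alone, in expectation over its coins.

Fix $\nu\in(0,1/2]$ and let $\bar z=\phi+\nu\varepsilon$. We compare two markets with i.i.d. valuations.

- In $\mathcal M_0(F_0)$, valuations follow $F_0$, nobody colludes, and $\mathbb P(z_i=1)=\bar z$.
- In $\mathcal M_1(F_1)$, valuations follow $F_1$, each bidder is independently a non-colluder with probability $\nu$, and the others form one cartel. Labels follow Assumption 2.1.

Both markets are consistent with the false-negative rate $\phi$. Evaluating Definition 2.4 at the expected number of non-colluders gives both the same effective sample size, $n_{\rm eff}=m\nu^2\varepsilon^2/((1-\phi)\bar z)$. In this section we also allow $\varepsilon=0$, with $n_{\rm eff}=0$. Define
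$$\kappa=\tfrac1{100}\min\{1,\ n_{\rm eff}^{-1/2}\}.$$

### 3.1 Revenue with Collusion

The first bound applies even to mechanisms that are only roughly collusion-proof.

**Theorem 3.1 (Revenue Lower Bound).** *Let $r=m$, and let the grid lie in $[0,1]$ and contain $1/2$ and $1$. There are regular $F_0,F_1$ with the following property. Suppose a mechanism is admissible, and the cartel in $\mathcal M_1(F_1)$ can gain at most $m/100$ in expectation by deviating from truthful bids. Then, under truthful bids, at least one of $\mathcal M_0(F_0)$ and $\mathcal M_1(F_1)$ has*
$$\mathbb E[\mathtt{Rev}]\le\mathtt{Rev}_{\rm OPT}-\kappa m/700 .$$

### 3.2 Welfare with Collusion

The second bound places no restriction on the cartel's incentives.

**Theorem 3.2 (Welfare Lower Bound).** *Let $r=m/2$ and $\kappa^2m\ge150$. There are $F_0,F_1$ on $\{0,1/2,1\}$ such that every admissible mechanism satisfies at least one of the following:*

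1. *In $\mathcal M_0(F_0)$, its expected welfare is at least $\kappa m/70$ below that of VCG.*
2. *In $\mathcal M_1(F_1)$, under any best response of the cartel, its expected revenue is at most 95% of that of collusion-free VCG.*

In both proofs, the cartel changes a few bids so that a market with strong demand looks like a competitive market with slightly weaker demand. If $\varepsilon=0$, then $\kappa=1/100$, and the loss per bidder does not vanish as $m$ grows. Revealing the labels has a similar effect whenever $\phi>0$.

**Proposition 3.3 (Public Labels).** *Suppose the cartel sees its members' labels. Let $\omega=(1-\nu)\phi/\bar z$ be the probability that a predicted non-colluder is a colluder. Then Theorems 3.1 and 3.2 also hold with $\kappa=\min\{1/100,\omega\}$.*

## 4 M-PoP Mechanism

The mechanism rests on one observation. Suppose the auctioneer wants the answer to a yes/no question about bid $b_i$. She records
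$$y_i=\begin{cases}z_i&\text{if the answer is yes},\\ \text{a fresh Bernoulli}(\phi)\text{ decoy}&\text{if the answer is no}.\end{cases}\tag{2}$$
For a colluder, $y_i$ is Bernoulli$(\phi)$ in both cases. For a non-colluder, a yes raises the mean of $y_i$ by $\varepsilon$. Anything computed from these records therefore has a distribution that the colluders cannot affect, although the auctioneer never learns who they are.

Two obstacles remain.

**Remark 4.1.** A label can be used only once. If $z_i$ answers two questions, the correlation between the two records depends on the bid, even for a colluder. Yet the auctioneer needs the demand at every price, and no winner's bid may affect the price that she pays. We therefore use an ascending clock and spend each label only on the event that its bidder exits.

**Remark 4.2.** A noisy price sometimes creates excess demand, and rationing by lottery rewards a cartel for overbidding (Kudva et al., 2025). We ration in a fixed public order. A cartel that gives its highest valuations to its earliest members then gains nothing from extra bids.

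### 4.1 Mechanism Design

The clock has ticks $t=0,\dots,Lm$, and the price at tick $t$ is $\pi(t)=\pi_{\min\{\lfloor t/m\rfloor,L-1\}}$. Let $k=\lfloor\log_2(Lm)\rfloor+1$ and $h=k+1$.

A *block* of level $\ell\in\{0,\dots,k\}$ is an integer interval $[j2^\ell,(j+1)2^\ell)$ contained in $[0,2^k)$. The *root* is the block $[0,2^k)$. The binary expansion of $t$ partitions $[0,t)$ into a family $\mathcal I(t)$ of non-root blocks, with at most one block from each level.

---
**Algorithm 1: M-PoP Mechanism**

**Input:** number of items $r$; rate $\phi$; sealed bids $b_i$; labels $z_i$; a stopping oracle.

*Phase 1: Mask the bids.*

1. For each $i$, draw a uniform tag $\tau_i\in\{0,\dots,m-1\}$. If $b_i=\pi_j$, set the exit time $a_i=jm+\tau_i$. Bidder $i$ is *active* at tick $t$ if $a_i\ge t$.
2. For each $i$, draw a uniform level $\ell_i\in\{0,\dots,k\}$ and an independent Bernoulli$(\phi)$ decoy $y_{i,I}$ for each block $I$ of that level. In the one block containing $a_i$, overwrite the decoy with $z_i$.
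3. For each block $I$, set $Y_I=h\sum_i(y_{i,I}-\phi)$, summing over the bidders whose level is that of $I$.

*Phase 2: Run the clock.*

4. For $t=0,1,\dots$, give the oracle $Z_t=Y_{\rm root}-\sum_{I\in\mathcal I(t)}Y_I$. Let $T$ be the first tick at which it says stop, or $Lm$ if it never does.

*Phase 3: Post the price.*

5. Sell at price $\pi(T)$ to the bidders active at $T$, in order of index, while items remain.

---

The oracle sees only $Z_0,\dots,Z_t$ at tick $t$. The ratio $Z_t/Z_0$ estimates the fraction of bidders who are still active.

The next result describes all ways of generalizing (2). Call a randomized map from $(b_i,z_i)$ to a finite message set a *mask* if a colluder's message has the same law $\mu$ for every bid.

**Proposition 4.3 (Masks and Local Privacy).** *There is a mask with colluder law $\mu$, under which a non-colluder bidding $b$ has message law $\mu_b$, if and only if for all $b$ and pointwise on messages*
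$$(1-\psi)\mu\le(1-\phi)\mu_b\qquad\text{and}\qquad\phi\,\mu_b\le\psi\,\mu .$$

Suppose $0<\phi<\psi<1$. Then every mask is $\alpha$-locally differentially private for non-colluders, where $e^\alpha=\frac{\psi(1-\phi)}{\phi(1-\psi)}$ is the classifier's odds ratio. Conversely, every $\alpha$-locally private channel with $e^\alpha\le\min\{\frac\psi\phi,\frac{1-\phi}{1-\psi}\}$ arises from a mask, by taking $\mu=\mu_{b_0}$ for a fixed bid $b_0$.

### 4.2 Truthfulness with Imperfect Classification

**Theorem 4.4 (M-PoP Truthfulness).** *If Assumption 2.1 holds, then for every stopping oracle the distribution of the price does not depend on the colluders' bids, and M-PoP is collusion-proof.*

The theorem has no error term and allows any number of cartels of any size. It does not contradict Goldberg and Hartline (2005), because the labels of colluders and non-colluders have different distributions.

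**Remark 4.5.** Masking needs the exact value of $\phi$. The law of a message is affine in $\mathbb P(z_i=1)$. If it ignored the bid at two different false-negative rates, it would also ignore the bid at $\psi$. The estimates themselves are less sensitive. If the true rate is within $\zeta$ of $\phi$, the labels can be coupled to calibrated ones with at most $c\zeta$ expected disagreements. Each disagreement moves each $Z_t$ by at most $h$, whatever the colluders bid.

### 4.3 M-PoP with an Unknown Valuation Distribution

Fix a failure probability $\eta\in(0,1)$ and define
$$\lambda=\ln(12Lm/\eta),\qquad\beta=h\sqrt\lambda,\qquad\xi=\beta/\sqrt{n_{\rm eff}} .$$
Thus $\beta=O(\log^{3/2}(Lm/\eta))$. The oracles below use neither $F$ nor $n_{\rm eff}$.

---
**Algorithm 2: Stopping Oracles**

Set $\Delta=2\beta\sqrt{(1-\phi)(m\phi+\max\{Z_0,0\})}$.

- *Welfare oracle:* stop at the first tick $T_W$ with $Z_{T_W}\le\rho Z_0-3\Delta$.
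- *Revenue oracle:* stop at the first tick $t\ge T_W$ with $\pi(t)Z_t<\max_{T_W\le s\le t}\pi(s)Z_s-3\Delta$.

---

**Theorem 4.6 (Revenue Guarantee).** *Suppose Assumptions 2.1 and 2.2 hold, $F$ is regular, and the grid lies in $[0,1]$ with consecutive points at most $1/m$ apart. Under truthful bidding, M-PoP with the revenue oracle satisfies*
$$\mathbb E[\mathtt{Rev}]\ \ge\ \mathtt{Rev}_{\rm OPT}-(26\,\xi+\eta)\,m .$$

**Theorem 4.7 (Welfare and Fairness Guarantee).** *Suppose Assumptions 2.1 and 2.2 hold, for any grid and any $F$. Under truthful bidding, with probability at least $1-\eta$, M-PoP with the welfare oracle satisfies*
$$\mathtt X\ \ge\ (1-16\,\xi/\rho)\ \mathtt X_{\rm VCG}\qquad\text{for each }\mathtt X\in\{\mathtt{Wel},\mathtt{Rev},\mathtt{NWel}\}.$$
*Here VCG is run on the true valuations of all $m$ bidders, with ties broken by the tags.*

Truthful bidding is dominant by Theorem 4.4, so these are guarantees in dominant-strategy equilibrium. With $\eta=1/m$, they match Theorems 3.1 and 3.2, in the settings of those theorems, up to a factor of $O(\log^{3/2}(Lm))$. For example, fix $\rho$ and $\varepsilon$, and let $L$ be polynomial in $m$. Then the relative losses vanish even if all but $m^{0.51}$ bidders belong to one cartel.

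**Remark 4.8.** The matching bounds suggest choosing a classifier to maximize $n_{\rm eff}$. A false-positive rate $e$ with no false negatives gives $n_{\rm eff}=n(1-e)$. A false-negative rate $e$ with no false positives gives only $n(1-e)/(1+ec/n)$. False negatives are therefore the costlier error when the price must be learned. This reverses the ranking that Kudva et al. (2025) found for the welfare of C-PoP with a known distribution.

### 4.4 A Variant for Heterogeneous Items

Now suppose there are $d$ goods, with $\rho_jm$ copies of good $j$. A valuation is any function $v:2^{[d]}\to[0,1]$ with $v(\emptyset)=0$, so complements are allowed. A cartel distributes its purchases among its members in the best possible way and may discard copies.

Given item prices $p\in\mathbb R^d_+$, let $B(v,p)$ be a utility-maximizing bundle, chosen by a fixed tie-breaking rule. Let $D_j(p)=\mathbb P(j\in B(v,p))$.

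**Assumption 4.1.** Valuations are i.i.d., and $D$ is $\Lambda$-Lipschitz in the Euclidean norm for a known $\Lambda\ge1$.

As in random sampling auctions (Goldberg et al., 2006; Dobzinski et al., 2012), this variant uses a small sample of bidders only to set prices. It runs projected gradient descent on the dual of the welfare problem, using masked answers.

---
**Algorithm 3: M-PoP for Heterogeneous Items**

**Parameters:** $\theta\in(0,1/7]$, $J=\lfloor8\Lambda/\theta^2\rfloor+1$, and $Q=dJ+1$.

1. Assign bidders independently to $Q$ disjoint panels, with probability $\theta/Q$ for each panel. The others are *shoppers*. Panel members submit sealed valuations and buy nothing.
2. A panel answers a question with $\sum_i(y_i-\phi)$, where $y_i$ is given by (2). Let $Y_0$ be one panel's answer to a question whose answer is always yes.
3. Start from $p=0$ and repeat at most $J$ times:
   - For each $j$, let $Y_j$ be a fresh panel's answer to "is $j\in B(v_i,p)$?"
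   - Set $g_j=\rho_j-5\theta-Y_j/Y_0$ and $G_j=\min\{g_j,2\Lambda p_j\}$. Take the ratio to be $0$ if $Y_0=0$.
   - If $\|G\|\le\theta$, exit. Otherwise replace $p$ by $p-G/(2\Lambda)$.
4. Post $p$. In order of index, each shopper buys any of the remaining copies.

---

**Theorem 4.9 (Heterogeneous Items).** *Under Assumption 2.1, the distribution of $p$ does not depend on the colluders' reports. It is dominant for every non-colluder to report truthfully or buy a favorite available bundle. It is dominant for every cartel to report truthfully and have its first shopper buy the cartel's favorite available collection. Suppose also that Assumption 4.1 holds, $7\theta\le\rho_j\le1$ for all $j$, and*
$$n_{\rm eff}\ \ge\ 2880\,dQ\,\theta^{-3}\ln(5Q/\theta)=\tilde O(d^2\Lambda/\theta^5).$$
*Then, with ties broken according to $B$, the expected welfare is within $11d\theta m$ of the expected optimal welfare.*

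## 5 Conclusion

A classifier need not identify colluders in order to remove their influence on the price. Used as one-time pads, the labels of any informative classifier with a known false-negative rate give an exactly collusion-proof auction. Its loss is of order $n_{\rm eff}^{-1/2}$ up to logarithmic factors, and this order cannot be improved. Our relative guarantees are informative only when $r\gg m\xi$. The optimal rates for scarcer supply and for heterogeneous items remain open, as does the treatment of correlated classification errors.

# Supplementary Materials

## A Additional Results

### A.1 Payments in Truthful Auctions

We use the following standard fact (Myerson, 1981; see Elkind, 2007, for finite supports).

**Lemma A.1.** *Consider a Bayesian incentive-compatible, interim individually rational auction. Suppose $v_i\sim F$ is independent of the auction's other inputs. Then there are weights $w_\pi\ge0$ on the support of $F$, with $\sum_\pi w_\pi\le1$, such that*
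$$\mathbb E[x_i]=\sum_\pi w_\pi q(\pi),\qquad\mathbb E[p_i]\le\sum_\pi w_\pi\,\pi q(\pi).$$

The weights are the increments of the interim allocation rule. For regular $F$, concavity gives $\mathbb E[p_i]\le R(\mathbb E[x_i])$. Since $\sum_i\mathbb E[x_i]\le r$, Jensen's inequality yields
$$\mathtt{Rev}_{\rm OPT}\le m\max_{0\le q\le\rho}R(q).\tag{3}$$

### A.2 Imitating a Competitive Market

Call a valuation *low* if it lies in $(0,2/3]$.

**Lemma A.2.** *Let $\kappa>0$ be as in Section 3 if labels are hidden, or as in Proposition 3.3 if they are public. Let $F_0,F_1$ be probability mass functions on a grid in $[0,1]$ with $|F_1-F_0|\le\kappa F_0$ and $F_0(1)\in[0.49,0.5]$. Suppose an admissible mechanism satisfies*
$$\sum_i\mathbb P(x_i=0\mid v_i\text{ is low})\le m/4\quad\text{in }\mathcal M_0(F_0).\tag{4}$$
*Then the cartel in $\mathcal M_1(F_1)$ can obtain expected utility at least $0.03m$.*

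*Proof.* **The strategy.** Let $\gamma$ be the probability that a bidder is a colluder, conditional on her label if labels are public. With hidden labels, $\gamma=1-\nu\ge1/2$. With public labels, $\gamma=\omega$ for label $1$ and $\gamma\ge1/2$ for label $0$. In every case $\gamma\ge\kappa$, so
$$H=\big(F_0-(1-\gamma)F_1\big)/\gamma$$
is a probability distribution. Its total variation distance from $F_1$ is at most $\kappa/(2\gamma)$.

Each member independently submits a bid with law $H$, optimally coupled to her valuation. The expected number of members who misreport is at most $\kappa m/2\le0.005m$. The expected number of members who bid $1$ is $m(F_0(1)-\nu F_1(1))\ge0.24m$.

**The auctioneer's view.** The pairs $(b_i,z_i)$ are i.i.d. in both markets. Call their laws $\mathcal P_0$ and $\mathcal P_1$. With public labels, $\mathcal P_1=\mathcal P_0$ by the choice of $H$. With hidden labels,
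$$\mathcal P_1(b,z)-\mathcal P_0(b,z)=\nu\varepsilon\,(2z-1)\big(F_1(b)-F_0(b)\big).$$
Since $1-\bar z\ge(1-\phi)/2$, this gives
$$\chi^2(\mathcal P_1\|\mathcal P_0)\le\frac{\nu^2\varepsilon^2\kappa^2}{\bar z(1-\bar z)}\le\frac{2\kappa^2n_{\rm eff}}m .$$
Relative entropy is at most $\chi^2$ and is additive over independent coordinates. By Pinsker's inequality, the two laws of the full input $(\mathbf b,\mathbf z)$ are within total variation distance $\kappa\sqrt{n_{\rm eff}}\le0.01$.

**The cartel's utility.** Let $g_i(\mathbf b_{-i},\mathbf z)$ be the probability that $i$ wins if her bid is redrawn from $F_0$ conditioned on being low. A bidder with valuation $1$ could submit a low bid. By individual rationality, her expected payment would be at most $2/3$ times her probability of winning. Truthfulness therefore gives her utility at least $g_i/3$ from bidding $1$.

Every truthful bidder has nonnegative utility. A member who misreports has utility at most $1$ below that of a truthful bidder with the same bid. Exchanging items can only help. Hence the cartel's expected utility is at least
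$$\tfrac13\big(0.24m-\mathbb E[\Phi]\big)-0.005m,\qquad\Phi=\sum_{i=1}^m\mathbf 1\{b_i=1\}(1-g_i).$$
In $\mathcal M_0(F_0)$, the bid $b_i$ is independent of $g_i$, so (4) gives $\mathbb E[\Phi]\le m/8$. Since $\Phi\in[0,m]$ is a function of $(\mathbf b,\mathbf z)$, its mean under the cartel's strategy is at most $0.135m$. The displayed bound is then at least $0.03m$. ∎

### A.3 Accuracy of the Masked Clock

Let $S(t)$ be the probability that a bidder with a bid drawn from $F$ is active at tick $t$. Then $S(0)=1$ and $S(Lm)=0$. Because tags are uniform, $0\le S(t)-S(t+1)\le1/m$. Also $1/m\le\xi$ by (1).

Let $A(t)$ be the number of active bidders and $A_{\mathsf N}(t)$ the number of active non-colluders. Let $\delta=\Delta/(n\varepsilon)$.

**Lemma A.3.** *Suppose Assumptions 2.1 and 2.2 hold, bidding is truthful, and $\xi\le1/10$. With probability at least $1-\eta$, all of the following hold:*

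1. *$|Z_t-n\varepsilon S(t)|\le\Delta$ for all $t$, and $1.8\xi\le\delta\le2.2\xi$.*
2. *$|A(t)/m-S(t)|\le\xi$ and $|A_{\mathsf N}(t)/n-S(t)|\le\xi$ for all $t$.*
3. *$A(T_W)\le r$ and $S(T_W)\ge\rho-12\xi$.*

*Proof.* The statistic $Z_t$ uses at most one block from each level. Bidder $i$ therefore contributes either $0$ or a single term $\pm h(y_{i,I}-\phi)$.

Conditional on all bids, tags, and levels, a colluder's entries are i.i.d. Bernoulli$(\phi)$. Her contribution is thus independent of all the others and has mean $0$. The non-colluders' contributions are independent. Each has mean $\varepsilon-\varepsilon\,\mathbb P(a_i<t)=\varepsilon S(t)$, since each level is drawn with probability $1/h$.

If $y$ is Bernoulli$(\phi+u)$ with $u\ge0$, then
$$\mathbb E(y-\phi)^2=\phi(1-\phi)+u(1-2\phi)\le(1-\phi)(\phi+u).\tag{5}$$
Hence $\mathrm{Var}(Z_t)\le h^2\sigma^2$. Each centered contribution is at most $2h$ in absolute value. By Bernstein's inequality, with probability at least $1-2e^{-\lambda}$,
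$$|Z_t-n\varepsilon S(t)|\le\sqrt2\,\beta\sigma+\tfrac43h\lambda\le1.6\,\beta\sigma .$$
The last step uses $h\lambda\le\beta^2$ and $\sigma\ge\sqrt{n_{\rm eff}}\ge10\beta$.

The bids are a permutation of the valuations, and the tags are i.i.d. and independent of the bids. So $A(t)$ and $A_{\mathsf N}(t)$ are binomial with success probability $S(t)$. By Hoeffding's inequality and (1), each bound in part 2 fails with probability at most $2e^{-2n\xi^2}\le2e^{-\lambda}$. A union bound gives total failure probability at most $6(Lm+1)e^{-\lambda}\le\eta$. Assume that no failure occurs.

The bound on $Z_0$ shows that $(1-\phi)(m\phi+\max\{Z_0,0\})$ is within $1.6\beta\sigma\le0.16\sigma^2$ of $\sigma^2$. Thus $1.8\beta\sigma\le\Delta\le2.2\beta\sigma$. Since $\beta\sigma=\xi n\varepsilon$, part 1 follows.

If the welfare oracle says stop at $T_W$, part 1 gives $S(T_W)\le\rho-\delta$, so $A(T_W)\le r$. If it never does, then $T_W=Lm$ and $A(T_W)=0$. If $T_W\ge1$, the oracle continued at $T_W-1$, so $S(T_W-1)>\rho-5\delta$ and $S(T_W)\ge\rho-12\xi$. If $T_W=0$, then $S(T_W)=1$. ∎

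## B Missing Proofs

### B.1 Proof of Theorem 3.1

Let $a=\kappa/7$. For $|u|\le a$, define a distribution on the grid points of $[1/2,1]$ by
$$q_u(\pi)=\frac{1/2+u}{\pi+u},\qquad\text{so that}\qquad\pi q_u(\pi)=\tfrac12+u\big(1-q_u(\pi)\big).$$
Its curve $R$ has slope $1$ and then slope $-u$, so it is regular. Let $F_0$ correspond to $u=-a$ and $F_1$ to $u=a$.

The mass at $1$ is $q_u(1)$. If $\pi<1$ and $\pi'$ is the next grid point, the mass at $\pi$ is
$$\frac{(1/2+u)(\pi'-\pi)}{(\pi+u)(\pi'+u)} .$$
In both cases, the derivative in $u$ of the logarithm of the mass is at most $1/(1/2+u)\le2.1$ in absolute value. Hence $|F_1-F_0|\le\kappa F_0$. Moreover, $F_0(1)\in[0.49,0.5]$, and low valuations have $F_0$-probability at least $1-\frac{1/2-a}{2/3-a}\ge\frac14$.

**Case 1: (4) fails.** In $\mathcal M_0(F_0)$ we have $\mathtt{Rev}_{\rm OPT}=m/2$. Lemma A.1 gives $\mathbb E[p_i]\le\frac12-a(1-\mathbb E[x_i])$. Since (4) fails, $\sum_i(1-\mathbb E[x_i])>m/16$. The revenue loss therefore exceeds $am/16\ge\kappa m/700$.

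**Case 2: (4) holds.** Consider $\mathcal M_1(F_1)$ with truthful bids, and let $q_1=q_a(1)$. Then $\pi q_a(\pi)=q_1-a(q_a(\pi)-q_1)$, so $\mathtt{Rev}_{\rm OPT}=mq_1$. With bidder $i$'s weights from Lemma A.1, set $e_i=\sum_\pi w_\pi(q_a(\pi)-q_1)$. Then
$$\mathbb E[p_i]\le q_1-ae_i,\qquad\mathbb E[x_i]\le q_1+e_i .$$
Let $\Gamma=mq_1-\mathbb E[\mathtt{Rev}]$ be the revenue loss, so that $\sum_ie_i\le\Gamma/a$. Each item is worth at most $1$, and non-colluders have nonnegative utility. The cartel's truthful expected utility is therefore at most
$$\sum_i\mathbb E[x_i-p_i]\le(1+1/a)\,\Gamma .$$
By Lemma A.2 and the hypothesis on the cartel's gain, this utility is at least $0.02m$. Hence $\Gamma\ge am/100=\kappa m/700$. ∎

### B.2 Proof of Theorem 3.2

Let $a=\kappa/7$, so that $a^2m\ge3$. On the valuations $(0,\frac12,1)$, take
$$F_0=(\tfrac12+a,\ a,\ \tfrac12-2a),\qquad F_1=(\tfrac12-2a,\ a,\ \tfrac12+a).$$
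These satisfy the conditions on $F_0,F_1$ in Lemma A.2.

**Case 1: (4) fails.** In $\mathcal M_0(F_0)$, the mechanism's expected welfare is at most $\mathbb E[\sum_iv_i]-am/8$. Let $X$ be the number of positive valuations, so that $\mathbb E[X]=r-am$. The welfare of VCG is at least $\sum_iv_i-(X-r)^+$. The inequality $(x-y)^+\le x^2/(4y)$ for $y>0$ gives
$$\mathbb E(X-r)^+\le\frac{\mathrm{Var}(X)}{4am}\le\frac1{16a}\le\frac{am}{48}.$$
The welfare loss is therefore at least $am/10=\kappa m/70$.

**Case 2: (4) holds.** By Lemma A.2, any best response gives the cartel expected utility at least $0.03m$. Welfare is at most $r$, and non-colluders have nonnegative utility. So expected revenue is at most $r-0.03m=0.94r$.

By Hoeffding's inequality, more than $r$ valuations equal $1$ with probability at least $1-e^{-2a^2m}\ge1-e^{-6}$. Collusion-free VCG thus earns at least $0.997r$ in expectation, and $0.94/0.997<0.95$. ∎

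### B.3 Proof of Proposition 3.3

The claim is trivial if $\omega=0$. Otherwise, Sections B.1 and B.2 use the definition of $\kappa$ only through $\kappa\le1/100$ and Lemma A.2, which covers public labels. ∎

### B.4 Proof of Proposition 4.3

Let $W_{b,z}$ be the law of the message given bid $b$ and label $z$. We require
$$\mu=(1-\phi)W_{b,0}+\phi W_{b,1},\qquad\mu_b=(1-\psi)W_{b,0}+\psi W_{b,1}.$$
The unique solution is
$$W_{b,1}=\frac{(1-\phi)\mu_b-(1-\psi)\mu}{\varepsilon},\qquad W_{b,0}=\frac{\psi\mu-\phi\mu_b}{\varepsilon}.$$
Both have total mass one. They are nonnegative exactly when the stated inequalities hold. ∎

### B.5 Proof of Theorem 4.4

**The price.** Fix all bids, tags, and levels. A colluder's vector $(y_{i,I})_I$ consists of i.i.d. Bernoulli$(\phi)$ decoys, with one entry replaced by the independent Bernoulli$(\phi)$ label $z_i$. Its law is the same whichever entry is replaced. These vectors are independent across bidders, and together with the levels they determine $T$. Hence the joint law of $T$ and the tags does not depend on the colluders' bids.

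**Bidders acting alone.** Fix the labels, all coins, and the bids of everyone except $i$. Consider the run in which none of $i$'s non-root decoys is overwritten, and let $T_i$ be its stopping tick. It does not depend on $b_i$, because the root contains every exit time.

For $t\le a_i$, no block of $\mathcal I(t)$ contains $a_i$. The actual run therefore has the same statistics $Z_t$ up to tick $a_i$. It follows that $i$ is active at $T$ if and only if $a_i\ge T_i$, and that $T=T_i$ in this case.

Thus $i$ wins exactly when $a_i\ge T_i$ and fewer than $r$ earlier bidders are active at $T_i$. She then pays $\pi(T_i)$. Neither this price nor the second condition depends on her bid. The first condition holds if $b_i>\pi(T_i)$ and fails if $b_i<\pi(T_i)$. Bidding $v_i$ is therefore optimal and gives nonnegative utility.

**Cartels.** Fix the bids of everyone outside the cartel. The cartel's utility is a function of its bids, $T$, and the tags. Its bids do not affect the joint law of $T$ and the tags. It therefore suffices to show that truthful bidding is optimal for each fixed value of $T$ and the tags. Fixing these also fixes the set of active outsiders.

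Let $j^-$ be the number of the cartel's valuations that exceed $\pi(T)$, and let $j^+$ be the number that are at least $\pi(T)$. The cartel's utility increases with its number of items up to $j^-$, and it is maximal on $[j^-,j^+]$.

If $r=m$, there is no rationing. Truthful bidding then wins between $j^-$ and $j^+$ items and is optimal.

If $r<m$, truthful bidding makes the first $j^-$ members active, and it makes all members after the first $j^+$ inactive. The cartel wins some number $j\le j^+$ of items, which is optimal if $j\ge j^-$.

Suppose instead that $j<j^-$. Then the items ran out before the cartel's $(j+1)$-st member, so at least $r-j$ active outsiders precede that member. Under any other bids, a $(j+1)$-st winner from the cartel would come no earlier than that member. She would be preceded by $j$ winners from the cartel and at least $r-j$ active outsiders, which is impossible. No deviation wins more than $j$ items, so truthful bidding is again optimal. ∎

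### B.6 Proof of Theorem 4.6

The claim is trivial if $\xi>1/10$. Otherwise, work on the event of Lemma A.3. Let $T$ be the stopping tick of the revenue oracle, and define
$$W(t)=\pi(t)S(t),\qquad W^*=\max_{t\ge T_W}W(t).$$

**Revenue is nearly unimodal along the clock.** Set $\overline W(t)=\pi(t)$ if $\pi(t)$ lies below the support of $F$, and $\overline W(t)=R(S(t))$ otherwise. Over the initial ticks, $\overline W$ rises to $R(1)$. Afterwards it is a concave function of the nonincreasing sequence $S(t)$. Hence $\overline W$ is first nondecreasing and then nonincreasing.

Suppose $\pi(t)$ is in the support and $S(t)>0$. Then $R(S(t))/S(t)$ lies between $\pi(t)$ and the next support point, or equals $\pi(t)$ if there is none. At all other ticks, $\overline W(t)=W(t)$. Therefore
$$W(t)\le\overline W(t)\le W(t)+1/m .\tag{6}$$

**The oracle stops near the peak.** We claim that $W(T)\ge W^*-12\xi$. If $T=T_W$, then both equal $Lm$ and the claim is trivial. So assume $T>T_W$.

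If the oracle says stop at $T$, Lemma A.3 gives some $s\in[T_W,T)$ with $W(T)<W(s)-\delta$. By (6) and $\delta\ge1/m$,
$$\overline W(T)<W(s)\le\overline W(s).$$
Unimodality then gives $W(t)\le\overline W(t)\le\overline W(T)<W(s)$ for all $t\ge T$. So $W^*$ is attained before $T$. The same is true if the oracle never says stop, because then $T=Lm$ and $W(T)=0$.

The oracle continued at $T-1$, so $W(T-1)\ge W^*-5\delta$. One tick lowers $W$ by at most $1/m$. The claim follows because $5\delta+1/m\le12\xi$.

**The peak is nearly optimal.** Let $q^*$ maximize $R$ on $[0,\rho]$. Let $t\ge T_W$ be the first tick at which $S(t)\le q^*$ and $\pi(t)$ is not below the support. If $t=T_W$, then $S(t)\ge q^*-12\xi$ by Lemma A.3. Otherwise $S(t-1)\ge q^*$, so $S(t)\ge q^*-1/m$. The slope of $R$ is at most $1$, so (6) gives $W^*\ge R(q^*)-13\xi$.

Finally, $A(T)\le A(T_W)\le r$, so every active bidder buys. Hence
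$$\mathtt{Rev}=\pi(T)A(T)\ge m\big(W(T)-\xi\big)\ge m\big(R(q^*)-26\xi\big).$$
This holds with probability at least $1-\eta$, and revenue is always nonnegative. The theorem follows from (3) and $R(q^*)\le1$. ∎

### B.7 Proof of Theorem 4.7

The claim is trivial if $16\xi\ge\rho$. Otherwise, work on the event of Lemma A.3 with $T=T_W$. Then $r-13\xi m\le A(T)\le r$, and every active bidder buys.

**Welfare.** The winning bids are the $A(T)$ highest valuations, and each cartel passes its items to the owners of those valuations. Thus $\mathtt{Wel}\ge(A(T)/r)\,\mathtt{Wel}_{\rm VCG}$, where $A(T)/r\ge1-13\xi/\rho$.

**Revenue.** Every bid above $\pi(T)$ is active, so at most $r$ valuations exceed $\pi(T)$. The VCG price is therefore at most $\pi(T)$. Hence $\mathtt{Rev}\ge(A(T)/r)\,\mathtt{Rev}_{\rm VCG}$.

**Non-colluder welfare.** M-PoP serves the $A_{\mathsf N}(T)\ge n(\rho-13\xi)$ highest non-colluders. VCG serves the $j$ highest for some $j$, and we claim that $j\le n(\rho+3\xi)$.

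This is clear if $\rho+\xi>1$. Otherwise, let $t$ be the last tick with $S(t)\ge\rho+\xi$. Then $A(t)\ge r$, so all VCG winners are active at $t$. Since $S(t)\le\rho+2\xi$, we obtain $j\le A_{\mathsf N}(t)\le n(\rho+3\xi)$. Therefore
$$\mathtt{NWel}\ge\frac{\rho-13\xi}{\rho+3\xi}\,\mathtt{NWel}_{\rm VCG}\ge(1-16\xi/\rho)\,\mathtt{NWel}_{\rm VCG}.\qquad∎$$

### B.8 Proof of Theorem 4.9

**Incentives.** Each label is used at most once. Conditional on all earlier answers, a colluder's record is Bernoulli$(\phi)$ whatever she reports. By induction over the panels, the law of $p$ does not depend on the colluders' reports.

A non-colluding panel member is indifferent among all reports. A non-colluding shopper faces fixed prices and a fixed stock, so she buys a favorite available bundle.

Now consider a cartel. If it has no shopper, its utility is always zero. Otherwise, the prices and stock seen by its first shopper have a law that does not depend on its strategy. Anything its members could buy, then or later, is contained in that stock and costs the same. Buying the best collection at once is therefore optimal.

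**Accuracy of the panels.** Let $s=\theta/Q$ and $\alpha=\theta/(12\sqrt d)$. Consider a panel with $m'$ members, of whom $n'$ are non-colluders. By Chernoff bounds,
$$|n'-sn|\le\alpha sn/2\qquad\text{and}\qquad(1-\phi)(m'\phi+n'\varepsilon)\le2s\sigma^2,$$
except with probability $2e^{-\alpha^2sn/12}+e^{-s\sigma^2/3}$.

Condition on such an assignment and on the earlier answers. Let $u$ be the probability that a random valuation answers the panel's question with yes. The panel's answer $Y$ is a sum of independent terms with total mean $n'\varepsilon u$. Its variance is at most $2s\sigma^2$ by (5). Bernstein's inequality and $n\varepsilon\le\sigma^2$ give
$$\mathbb P\big(|Y-n'\varepsilon u|>\alpha sn\varepsilon/2\big)\le2e^{-\alpha^2sn_{\rm eff}/20}.$$
By (1) and a union bound, every panel that is used satisfies $|Y-sn\varepsilon u|\le\alpha sn\varepsilon$, except with probability $5Qe^{-\alpha^2sn_{\rm eff}/20}\le\theta$. On this event, $|Y_j/Y_0-D_j(p)|\le2\alpha/(1-\alpha)\le3\alpha$. Writing $\nabla_j(p)=\rho_j-5\theta-D_j(p)$, we have $\|g-\nabla(p)\|\le\theta/4$ in every round.

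**Convergence.** Let $U(p)$ be a bidder's expected utility from her favorite bundle, and let
$$f(p)=U(p)+\sum_jp_j(\rho_j-5\theta).$$
On $\mathbb R_+^d$, the function $f$ is convex and nonnegative, has subgradient $\nabla(p)$, and satisfies $f(0)\le1$. Convexity and Assumption 4.1 give
$$f(p')\le f(p)+\nabla(p')\cdot(p'-p)\le f(p)+\nabla(p)\cdot(p'-p)+\Lambda\|p'-p\|^2 .$$

By the definition of $G$, the prices stay nonnegative and $g\cdot G\ge\|G\|^2$. If $\|G\|>\theta$, then $\nabla(p)\cdot G\ge\frac34\|G\|^2$. Each update therefore lowers $f$ by at least $\theta^2/(8\Lambda)$, and the loop exits within $J$ rounds.

At exit, $g_j\ge-\theta$, so $D_j(p)\le\rho_j-3\theta$. If $G_j=g_j$, then $\rho_j-D_j(p)<7\theta$. Good $j$ is then demanded with positive probability, which forces $p_j\le1$. If $G_j\ne g_j$, then $p_j\le\theta$. In both cases,
$$p_j\big(\rho_j-D_j(p)\big)\le7\theta.\tag{7}$$

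**Welfare.** The shoppers' valuations are independent of $p$. By Hoeffding's inequality, the panels contain at most $2\theta m$ bidders, and at most $m(D_j(p)+\theta)$ shoppers want each good $j$. This fails with probability at most $(d+1)e^{-2\theta^2m}\le\theta$, since $m\ge n_{\rm eff}$.

Outside the failure events, the favorite bundles of all $m$ bidders fit within the supply. Every shopper then ends up with $B(v_i,p)$, either directly or through her cartel.

A favorite bundle has expected value $U(p)+p\cdot D(p)\le1$. For every fixed $p\ge0$, weak duality bounds the expected optimal welfare by $m(U(p)+\sum_jp_j\rho_j)$. By (7), this bound exceeds $m(U(p)+p\cdot D(p))$ by at most $7d\theta m$. Omitting the panel members costs at most $2\theta m$, and the failure events cost at most $2\theta m$. The total loss is at most $(7d+4)\theta m\le11d\theta m$. ∎
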